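# The Minimax Rate for Low-Dimensional Latent Structure in the Logarithms of Poisson Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$ Poisson variables observed on a fixed number $n$ of samples, whose log-mean vectors lie in an unknown linear space of dimension $r<n$. When the means themselves lie in such a space, second moments recover it at rate $k^{-1/2}$. We show that on the logarithmic scale the minimax error is

$$\exp\Big\{-\frac{\log k}{(\log\log k)^{\,1-2^{-r}+o(1)}}\Big\}.$$

This is slower than every power of $k$, and it is the same on every open set of latent spaces. The exponent depends on $r$ but not on $n$. The hardest spaces are small perturbations, at $r$ nested scales, of the row space of an integer design matrix. A factorial moment estimator attains the rate without knowing $r$. If each variable has its own intercept, $r-1$ replaces $r$.

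## 1 Introduction

Low-rank models are a standard way to describe systematic variation in a matrix of counts. Let $\mathbf Y_{k\times n}=(y_{ij})$ hold $k$ variables measured on $n$ samples, with means $\boldsymbol\Theta=(\theta_{ij})$. Chen and Storey (2015) studied the model $\boldsymbol\Theta=\boldsymbol\Phi\mathbf M$ with $n$ fixed and $k\to\infty$. For natural exponential families with quadratic variance function, they estimated the row space $\Pi_{\mathbf M}$ of $\mathbf M$ from a diagonal adjustment of $k^{-1}\mathbf Y^T\mathbf Y$. For Poisson data with bounded means, the adjusted matrix is unbiased for $k^{-1}\boldsymbol\Theta^T\boldsymbol\Theta$ and has entries of variance $O(1/k)$. Their estimator therefore has error of order $k^{-1/2}$ when the latent variables are nondegenerate.

Count data are often modeled with the linear structure in the natural parameter instead:

$$\log\boldsymbol\Theta=\boldsymbol\Phi_{k\times r}\mathbf M_{r\times n},\tag{1}$$

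where the logarithm is entrywise. This is exponential family principal components analysis (Collins et al., 2001), and it is common in genomics (Townes et al., 2019). We ask how accurately $\Pi_{\mathbf M}$ can be recovered in model (1), in the regime of Chen and Storey.

Theory for model (1) usually lets both dimensions grow, so that the rows of $\boldsymbol\Phi$ can be estimated (Chen et al., 2020; Huang and Gu, 2026). With $n$ fixed, those rows are incidental parameters. For binary responses, Cui and Xu (2026) show that identifiability then fails almost everywhere, and they bound the resulting ambiguity as $n$ grows. Poisson mixtures are identifiable, so here the issue is the rate. We know of no earlier determination of it. Appendix A describes related techniques.

Section 2 states the rate. Section 3 gives an estimator that attains it, and Section 4 gives the lower bound. Section 5 treats intercepts and Section 6 is a discussion. All proofs are in Appendix B.

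## 2 Determining the Minimax Rate

### 2.1 Model Assumptions

We use the Euclidean norm for vectors and the operator norm for matrices. The orthogonal projection onto a subspace $V$ is $\mathbf P_V$, and $d(V,V')=\|\mathbf P_V-\mathbf P_{V'}\|$. Fix $B>0$ and $0<\kappa<B^2/(3r)$.

**A1)** The $y_{ij}$ are independent Poisson variables whose means satisfy (1), with $1\le\operatorname{rank}(\mathbf M)=r<n$ and $n$ fixed.

**A2)** The rows $\eta_1,\dots,\eta_k$ of $\boldsymbol\Phi\mathbf M$ satisfy $\|\eta_i\|\le B$, and the $r$th largest eigenvalue of $k^{-1}\sum_i\eta_i^T\eta_i$ is at least $\kappa$.

We write $L=\log k$ and take $k$ large throughout. Positive constants $c$ and $C$ may change between occurrences. They depend only on $n,r,B,\kappa$ and, in lower bounds, on the set or space near which we work. For a polynomial $T$, $\|T\|_1$ is the sum of the absolute values of its coefficients.

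### 2.2 The Rate Is Slower than Every Power of $k$

For a set $\mathcal U$ of $r$-dimensional subspaces, let

$$\mathcal R_k(\mathcal U)=\inf_{\hat\Pi}\ \sup\ \mathbb E\,d(\hat\Pi,\Pi_{\mathbf M}),$$

where the supremum is over all models satisfying A1) and A2) with $\Pi_{\mathbf M}\in\mathcal U$.

**Theorem 1.** *For every nonempty open $\mathcal U$ and all large $k$,*

$$\exp\Big\{-CL\Big(\frac{\log\log L}{\log L}\Big)^{1-2^{-r}}\Big\}\le\mathcal R_k(\mathcal U)\le\exp\Big\{-cL\Big(\frac1{\log L}\Big)^{1-2^{-r}}\Big\}.$$

The two bounds give the same power of $\log\log k$, which is $1/2,\ 3/4,\ 7/8,\dots$ for $r=1,2,3,\dots$. Theorem 1 follows from Theorems 2 and 4 below.

The following heuristic explains the exponent. The data reveal the moments of $\theta=e^\eta$ up to order about $N=L/\log L$. A polynomial in $\theta$ is periodic in $\eta$ under $2\pi\mathrm i\mathbb Z^n$. It therefore cannot separate the relation $\langle a,\eta\rangle=0$ from its *sheets* $\langle a,\eta\rangle=2\pi\mathrm i\langle a,\xi\rangle$, $\xi\in\mathbb Z^n$.

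Sheets with $\|\xi\|>\Omega$ can be damped by a factor $e^{-N\Omega}$, and the others must be cancelled one by one. Suppose the target accuracy is $\delta=e^{-N\omega}$. Cancelling a sheet for which $\langle a,\xi\rangle$ is tiny loses up to a factor $\delta$ of signal, and this loss forces us to cancel more distant sheets. Near-coincidences at $r$ nested scales thus require the radii $\omega,\omega^2,\omega^4,\dots,\omega^{2^{r-1}}$. The total loss is $\exp(-N\omega^{2^r})$, which the data can afford only if $\omega^{2^r}\lesssim\log L$.

## 3 Estimating the Latent Linear Space and Its Dimension

For a probability measure $G$ on $\{\|\eta\|\le B\}$ and $\nu\in\mathbb N^n$, let $m_\nu(G)=\int e^{\langle\nu,\eta\rangle}dG$ and $\boldsymbol\Sigma_G=\int\eta^T\eta\,dG$. Let $V_G$ be the range of $\boldsymbol\Sigma_G$. Let $\mathcal G$ be the weakly compact set of $G$ for which every nonzero eigenvalue of $\boldsymbol\Sigma_G$ is at least $\kappa$. The estimator is as follows.

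1. Set $N=\lfloor L/(4\log L)\rfloor$. For $|\nu|\le N$, compute
$$\hat m_\nu=k^{-1}\sum_{i=1}^k\prod_{j=1}^n y_{ij}(y_{ij}-1)\cdots(y_{ij}-\nu_j+1).$$
2. Choose $\hat G\in\mathcal G$ to minimize $\max_{|\nu|\le N}|\hat m_\nu-m_\nu(\hat G)|$.
3. Set $\hat\Pi_{\mathbf M}=V_{\hat G}$ and $\hat r=\dim V_{\hat G}$.

**Theorem 2.** *Under A1) and A2), with probability at least $1-k^{-1/5}$,*

$$\hat r=r\qquad\text{and}\qquad d(\hat\Pi_{\mathbf M},\Pi_{\mathbf M})\le\exp\{-cL(\log L)^{-1+2^{-r}}\}.$$

Approximating $\log\theta$ by polynomials gives only the error $\exp(-cL/\log L)$. The improvement rests on the next lemma, which chooses the sheets to cancel without any arithmetic assumption on $a$.

**Lemma 3.** *Fix $p\ge2$ and let $\omega=(\log L)^{2^{1-p}}$. For a unit vector $a\in\mathbb R^p$ and $0<\delta\le1$, put $|\xi|_a=\max\{\delta,|\langle a,\xi\rangle|\}$. There are radii $1=\Omega_0\le\Omega_1\le\dots\le\Omega_p\le C\log L$ and a set $S\subset\mathbb Z^p$ with the following properties.*

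*The set $S$ contains $0$, lies in the ball of radius $C\log L$, and has $|S|\le C(\log L)^2$. The function $Z(\zeta)=\prod_{\xi\in S}|\zeta-\xi|_a$ satisfies*

$$Z(0)\ge L^{-C|S|}\delta^{\Omega_p/\omega},\tag{2}$$

$$Z(\zeta)\le Z(0)\,(L+\|\zeta\|)^{C|S|}\,\delta^{-\Omega(\zeta)/\omega}\qquad(\zeta\in\mathbb Z^p\setminus\{0\}),\tag{3}$$

*where $\Omega(\zeta)$ is the largest $\Omega_j$ not exceeding $2^p\|\zeta\|$. The constants depend only on $p$.*

## 4 Bounding the Error of Every Estimator

Call a subspace *rational* if integer vectors span it. Row spaces of factorial designs are rational, and rational spaces are dense. Fix a rational space $V_0$ of dimension $r$.

Choose pairwise orthogonal nonzero integer vectors $v_0,v_1,\dots,v_r$, with $v_1,\dots,v_r$ spanning $V_0$. Fix $\beta>0$ with $3\kappa<\beta^2<B^2/r$, and let

$$\mathcal Q=\prod_{l=1}^r\big[-\beta/\|v_l\|,\ \beta/\|v_l\|\big].$$

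Set $N'=\lceil2L/\log L\rceil$ and $R=N'\max_{0\le l\le r}\|v_l\|_\infty$. In this section and its proofs, $\omega$ is the least integer with $\omega\ge2$ and $\omega^{2^r}\log\omega\ge\log L$. For a large constant $K$, put

$$\tau=KR\,\omega\log\omega\ \asymp\ L\Big(\frac{\log\log L}{\log L}\Big)^{1-2^{-r}}.$$

Define

$$\alpha_l=e^{-2l\tau},\qquad \ell(x)=\sum_{l=1}^r\alpha_lx_l,\qquad \eta(x,t)=\sum_{l=1}^rx_lv_l+\{\ell(x)+t\}v_0.$$

With $\delta=e^{-(2r+3)\tau}$, the two spaces we compare are

$$V=\{\eta(x,0):x\in\mathbb R^r\},\qquad V'=\{\eta(x,\delta x_1):x\in\mathbb R^r\}.$$

Both tend to $V_0$, and $d(V,V')\ge c\delta$.

**Theorem 4.** *Let $K$ be large enough. For every estimator $\hat\Pi$ there is a model satisfying A1) and A2), with $\Pi_{\mathbf M}\in\{V,V'\}$, under which*

$$\Pr\{d(\hat\Pi,\Pi_{\mathbf M})\ge d(V,V')/2\}\ge\tfrac12-o(1).$$

*The $o(1)$ term does not depend on $\hat\Pi$.*

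The main step is to show that a polynomial in $\theta$ cannot change quickly on leaving $V$.

**Proposition 5.** *Let $K$ be large enough. Let $T$ be a polynomial in $\theta$ of degree at most $N'$, and put $f(x,t)=T(e^{\eta(x,t)})$. For $x\in\mathcal Q$ and $|t|\le e^{-(2r+2)\tau}$,*

$$|f(x,t)-f(x,0)|\le2e^{-\tau}\max\Big\{\sup_{\mathcal Q}|f(\cdot,0)|,\ k^{-3}\|T\|_1\Big\}.$$

The spaces in Theorem 4 move with $k$, but slow convergence also occurs at fixed spaces.

**Corollary 6.** *Fix $\gamma<1-2^{-r}$ and a sequence of estimators. Let $\mathcal R_k^*(W)$ be their largest expected error under A1) and A2) with $\Pi_{\mathbf M}=W$. The set of $W$ for which $\mathcal R_k^*(W)=O(\exp\{-L/(\log L)^\gamma\})$ is meagre. In particular, any estimator attains a polynomial rate only on a meagre set of latent spaces.*

## 5 Letting Each Variable Have an Intercept

In expression studies each gene usually has its own baseline level. Then $\Pi_{\mathbf M}$ contains $\mathbf 1=(1,\dots,1)$.

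**Proposition 7.** *Let $r\ge2$, and let $\mathcal U$ be a nonempty relatively open set of spaces containing $\mathbf 1$. Then Theorem 1 holds with $2^{-(r-1)}$ in place of $2^{-r}$. The estimator of Section 3 attains the upper bound without modification.*

## 6 Discussion

We have shown that moving the latent linear space from the means of Poisson data to their logarithms lowers the minimax rate from $k^{-1/2}$ to $k^{-o(1)}$, and we have found the exponent governing the $o(1)$. The loss is not caused by small counts or weak latent variables, since A2) excludes both. It persists arbitrarily close to every design matrix. The lower bound uses independent, identically distributed rows, so it also applies to random $\boldsymbol\Phi$.

Some questions remain. Our two bounds on $\log(1/\mathcal R_k)$ differ by a factor of order $(\log\log\log k)^{1-2^{-r}}$, which we have not removed. The results concern worst cases and Baire category, and they do not exclude faster rates at Lebesgue-almost every space. The estimator solves a nonconvex problem, and we make no claim about its computational cost or its accuracy at practical values of $k$.

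## Appendix A: Relationship to Earlier Techniques

Bonhomme (2012) removes incidental parameters with exact moment conditions, and Dhaene and Weidner (2023) develop approximate ones. The test polynomial in our proof of Theorem 2 is an approximate moment condition whose degree grows with $k$. Lower bounds by moment matching, and their duality with polynomial approximation, go back to Lepski et al. (1999). Wu and Yang (2016) use them for Poisson mixtures.

Coman and Poletsky (2010) showed that the growth of polynomials away from the curve $(e^z,e^{\alpha z})$ depends on the Diophantine type of $\alpha$. Theirs is the closest analytic result we know. We need estimates in a thin tube around an $r$-dimensional surface, and the nested scales responsible for $2^r$ do not occur for a curve. The proof of Proposition 5 uses the central index of Wiman–Valiron theory (Hayman, 1974), together with interpolation with multiplicities as in Gel'fond's method in transcendence theory.

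## Appendix B: Proofs

We use three classical facts.

**(F1)** (Chebyshev) For a fixed real interval $I$, a polynomial $g$ of degree at most $m$ satisfies $|g(z)|\le\{C(1+|z|)\}^m\max_I|g|$ for all $z\in\mathbb C$.

**(F2)** (Markov) On a fixed box in $\mathbb R^r$, the supremum of $|g|$ for a polynomial $g$ of degree at most $m$ is at most $Cm^{2r}$ times the average of $|g|$.

**(F3)** (Bernstein) Let $\varphi$ be real on $[e^{-B},e^B]^n$, and holomorphic and bounded by $A$ on a fixed complex neighborhood of this cube. For each $m\ge1$ there is a real polynomial $T$ of degree at most $m$ with $|T-\varphi|\le CAe^{-cm}$ on the cube and $\|T\|_1\le AC^m$.

### B.1 Proof of Lemma 3

*A flag of lattices.* Let $E_0=\{0\}$. For $j=1,\dots,p$, choose $\xi_j$ to minimize $|\xi|_a$ over integer vectors $\xi\notin E_{j-1}$ with $\|\xi\|\le L$. Put $E_j=\operatorname{span}(\xi_1,\dots,\xi_j)$ and $\Xi_j=E_j\cap\mathbb Z^p$. With $b_0=\delta$ and $b_j=|\xi_j|_a$, we have $b_0\le b_1\le\dots\le b_p$. Minimality and Cramer's rule give

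$$b_j\le|\xi|_a\le L^Cb_j\qquad(\xi\in\Xi_j\setminus\Xi_{j-1},\ \|\xi\|\le L).\tag{4}$$

Applying this to the coordinate vectors shows that $L^{-C}\le b_p\le1$.

*The set $S$.* Start with $S_0=\{0\}$ and $s_0=1$. For $j=1,\dots,p$, let $\Omega_j=\omega s_{j-1}$. Let $X_j$ contain one shortest element from each coset of $\Xi_{j-1}$ in $\Xi_j$ that meets the ball of radius $\Omega_j$. Put $S_j=S_{j-1}+X_j$ and $s_j=|S_j|=\prod_{l\le j}|X_l|$. Finally let $S=S_p$.

*Its size.* Let $F_j$ be the span of the vectors in $\Xi_j$ of length at most $\Omega_j$, with $F_0=\{0\}$. These spaces are nested. Let $d_j=\dim F_j-\dim F_{j-1}$. Let $\Delta_j\ge1$ be the covolume of $F_j\cap\mathbb Z^p$, with value $1$ for the zero lattice.

Project $F_j\cap\mathbb Z^p$ onto the orthogonal complement of $F_{j-1}$ in $F_j$. The image is a lattice of rank $d_j$ and covolume $\Delta_j/\Delta_{j-1}$. It contains $d_j$ independent vectors of length at most $\Omega_j$, so its Voronoi cell has radius at most $d_j\Omega_j/2$. The elements of $X_j$ have distinct projections, because they are distinct modulo $E_{j-1}\supseteq F_{j-1}$. Comparing volumes gives

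$$|X_j|\le C\Omega_j^{d_j}\Delta_{j-1}/\Delta_j.$$

The covolumes telescope, so $\omega s_j\le C\omega\prod_{l\le j}\Omega_l^{d_l}$. Since $\Omega_l=\omega s_{l-1}$, induction yields

$$\omega s_j\le C\omega^{\prod_{l\le j}(1+d_l)}\le C\omega^{2^j},$$

where we used $1+d\le2^d$ and $\sum_{l\le j}d_l\le j$. Hence $\Omega_p\le C\log L$ and $|S|\le C(\log L)^2$. Every element of $S$ has length at most $p\Omega_p$.

*The products.* Let $n_j(\zeta)=|S\cap(\zeta+\Xi_j)|$, so that $n_j(0)=s_j$. For $\|\zeta\|\le L/2$, (4) shows that $Z(\zeta)$ lies between

$$b_p^{|S|}\prod_{j=0}^{p-1}(b_j/b_{j+1})^{n_j(\zeta)}\tag{5}$$

and $L^{C|S|}$ times this quantity. At $\zeta=0$ this gives $Z(0)\ge L^{-C|S|}\delta^{s_{p-1}}$, which is (2).

For (3), set $\zeta^{(p)}=\zeta$ and proceed downward. If $\zeta^{(j)}\in\Xi_j$ is congruent modulo $\Xi_{j-1}$ to an element of $X_j$, subtract that element to obtain $\zeta^{(j-1)}$. The subtracted element is no longer than $\zeta^{(j)}$, so $\|\zeta^{(j)}\|\le2^p\|\zeta\|$ throughout. Whenever $\zeta^{(j)}$ is defined, $n_j(\zeta)=s_j$.

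If the process reaches $j=0$, then (5) takes the same value at $\zeta$ and at $0$. Otherwise it stops at some $j\ge1$, and then $\Omega_j<\|\zeta^{(j)}\|\le2^p\|\zeta\|$. In that case the ratio of (5) at $\zeta$ to (5) at $0$ is at most

$$\prod_{l<j}(b_{l+1}/b_l)^{s_l}\le\delta^{-s_{j-1}}=\delta^{-\Omega_j/\omega}\le\delta^{-\Omega(\zeta)/\omega}.$$

This proves (3) for $\|\zeta\|\le L/2$. For larger $\zeta$ we have $\Omega(\zeta)=\Omega_p$ and $Z(\zeta)\le(2\|\zeta\|)^{|S|}$, so (3) follows from (2). ∎

### B.2 Proof of Theorem 2

*Step 1: moments and dimension.* Let $G\in\mathcal G$ be the empirical distribution of $\eta_1,\dots,\eta_k$. Then $V_G=\Pi_{\mathbf M}$ and $\mathbb E\hat m_\nu=m_\nu(G)$. For a Poisson variable $y$ with mean $\theta\le e^B$,

$$\mathbb E\{y(y-1)\cdots(y-s+1)\}^2=\sum_{l=0}^s\binom sl^2l!\,\theta^{2s-l}\le C^ss!.$$

Therefore

$$\mathbb E\max_{|\nu|\le N}|\hat m_\nu-m_\nu(G)|^2\le C^NN!/k\le k^{-3/4+o(1)}.$$

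With probability at least $1-k^{-1/5}$, the minimizer $G'=\hat G$ thus satisfies

$$\max_{|\nu|\le N}|m_\nu(G')-m_\nu(G)|\le k^{-1/4}.\tag{6}$$

The rest of the proof is deterministic. Apply (F3) to $\log\theta_j\log\theta_l$. This gives

$$\|\boldsymbol\Sigma_G-\boldsymbol\Sigma_{G'}\|\le Ce^{-cN}+C^Nk^{-1/4}<\kappa/2.$$

Hence $V_G$ and $V_{G'}$ have the same dimension.

*Step 2: reduction to one linear relation.* Choose $r$ coordinates at which a basis matrix of $V_G$ has a minor of largest absolute value. On $V_G$, every other coordinate is a combination of these with coefficients in $[-1,1]$. The resulting $n-r$ relations form a uniformly well-conditioned basis of $V_G^\perp$. So there is a unit vector $a\in V_G^\perp$, supported on $p=r+1$ coordinates, with

$$\delta:=\|\mathbf P_{V_{G'}}a\|\ge c\,d(V_G,V_{G'}).$$

Let $x\in\mathbb R^p$ denote these coordinates of $\eta$, and put $t=\langle a,x\rangle$. Under $G$ we have $t=0$. Under $G'$ we have $|t|\le B\delta$ and $\int t^2dG'\ge\kappa\delta^2$. Consequently

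$$G'(|t|\ge c\delta)\ge c.\tag{7}$$

Let $D=\lfloor c_1N\rfloor$ and $\omega=(\log L)^{2^{-r}}$. For small constants $c_1$ and $\varepsilon$, we derive a contradiction from the assumption $\delta\ge e^{-\varepsilon D\omega}$. This will prove the theorem.

*Step 3: a polynomial that cancels sheets.* Take $S$ and $\Omega_j$ from Lemma 3, and note that $L^{C|S|}=e^{o(D)}$. Let

$$Q(z)=\prod_{\xi\in S}\big(z^2+4\pi^2\langle a,\xi\rangle^2\big).$$

Then $Q(0)=0$ and $Q\ge0$ on $\mathbb R$. For real $t$ with $|t|\ge c\delta$, we have $Q(t)\ge c^{|S|}Z(0)^2$. By (2),

$$Z(0)^2\ge k^{-C\varepsilon-o(1)}.\tag{8}$$

For $|t|\le B\delta$ and $\zeta\in\mathbb Z^p\setminus\{0\}$, (3) gives

$$|Q(t+2\pi\mathrm i\langle a,\zeta\rangle)|\le C^{|S|}Z(\zeta)Z(-\zeta)\le Z(0)^2(L+\|\zeta\|)^{C|S|}e^{2\varepsilon D\Omega(\zeta)}.\tag{9}$$

*Step 4: a kernel that damps the remaining sheets.* With $\sigma(z)=\sinh(z)/z$, define

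$$\chi(z)=\prod_{l=1}^p\prod_{j=0}^p\sigma(z_l/\Omega_j)^{\lceil D\Omega_j\rceil},\qquad z\in\mathbb C^p.$$

This is the Laplace transform of a convolution $\psi$ of uniform densities. The density $\psi$ is of class $C^{D-2}$ and is supported in $[-W,W]^p$, where $W=(p+1)(D+1)$.

For real $u$ and $v\neq 0$, the identity $|\sinh(u+\mathrm iv)|^2=\sinh^2u+\sin^2v$ gives

$$\frac{|\sigma(u+\mathrm iv)|^2}{\sigma(u)^2}\le\frac{u^2+\sin^2v}{u^2+v^2}\le1.$$

If $|u|\le B$ and $|v|$ is bounded away from zero, the middle term is at most $(1+cv^2)^{-1}$. Apply this to the factor of $\chi$ with scale $\Omega=\Omega(\zeta)$, in the largest coordinate of $\zeta$. Since $\|\zeta\|/\Omega\ge2^{-p}$, for $\|x\|_\infty\le B$ we obtain

$$|\chi(x+2\pi\mathrm i\zeta)|\le\chi(x)\,(1+c\|\zeta\|^2/\Omega^2)^{-D\Omega/2}.\tag{10}$$

Now put

$$F(x)=\sum_{\zeta\in\mathbb Z^p}\chi(x+2\pi\mathrm i\zeta)\,Q(\langle a,x+2\pi\mathrm i\zeta\rangle).$$

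Split the damping factor in (10) into three parts. For small $\varepsilon$, the power $-D\Omega/4$ absorbs the factor $e^{2\varepsilon D\Omega}$ in (9). One power $-D\Omega/8$ is at most $e^{-cD}$. The other is at most $(1+c\|\zeta\|^2/L^2)^{-D/8}$, and its sum against $(L+\|\zeta\|)^{C|S|}$ is $e^{o(D)}$. Hence, on the supports of both $G$ and $G'$,

$$|F(x)/\chi(x)-Q(t)|\le e^{-cD}Z(0)^2.\tag{11}$$

*Step 5: a polynomial in $\theta$.* Let $\psi_Q=Q(-a\cdot\nabla)\psi$. Its Laplace transform is $\chi(z)Q(\langle a,z\rangle)$, so Poisson summation gives the finite sum

$$F(x)=\sum_{w\in\mathbb Z^p,\ \|w\|_\infty\le W}\psi_Q(w)e^{\langle w,x\rangle}.$$

For real $v$ we have $|\chi(\mathrm iv)|\le\prod_l\min(1,|v_l|^{-D})$. Fourier inversion therefore gives $|\psi_Q|\le e^{o(D)}$. Thus $e^{W\sum_lx_l}F(x)$ is a real polynomial in $\theta$ of degree at most $CD$, with coefficient sum $e^{o(D)}$.

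Consider $\varphi=e^{-W\sum_lx_l}/\chi(x)$ as a function of $\theta$. On the rectangle $|\Re z|\le B+1$, $|\Im z|\le1$, we have $|\log\sigma(z)|\le C|z|^2$. So $e^{-CD}\le|\varphi|\le e^{CD}$ on a fixed complex neighborhood of the cube. By (F3), there is a polynomial $T_0$ of degree at most $CD$ with $\|T_0\|_1\le e^{CD}$ and $1/2\le T_0/\varphi\le2$ on the cube. Set

$$T=T_0\,e^{W\sum_lx_l}F=(T_0/\varphi)(F/\chi).$$

For small $c_1$, $T$ has degree at most $N$, and $\|T\|_1=k^{o(1)}$. By (6),

$$\Big|\int T\,dG'-\int T\,dG\Big|\le k^{-1/4+o(1)}.$$

On the other hand, (7), (8) and (11) give

$$\int T\,dG'-\int T\,dG\ge(c^{|S|+1}-4e^{-cD})Z(0)^2\ge k^{-C\varepsilon-o(1)}.$$

For small $\varepsilon$ these bounds contradict each other. ∎

### B.3 Proof of Proposition 5

Assume $T\ne0$ and write $f(x,t)=\sum_jf_j(x)t^j$. Put

$$A_0=\max\Big\{\sup_{\mathcal Q}|f_0|,\ k^{-3}\|T\|_1\Big\},\qquad A_j=\sup_{\mathcal Q}|f_j|\quad(j\ge1).$$

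Let $H(\rho)=\max_jA_j\rho^j$, and let $\iota(\rho)$ be the largest maximizing index. Then $\iota$ is nondecreasing, and

$$H(\rho')\ge H(\rho)(\rho'/\rho)^{\iota(\rho)}\qquad(\rho,\rho'>0).\tag{12}$$

Set $\mu_l=\omega^{2^{r-l}-1}$, so that $\mu_{l-1}=\omega\mu_l^2$ and $\mu_r=1$. We prove by induction that

$$\iota(e^{-(2l+1)\tau})\le2\mu_l-2\qquad(l=0,\dots,r).\tag{13}$$

For $l=r$ this gives $A_j\le A_0e^{(2r+1)\tau j}$ for all $j$. Summing a geometric series then proves the proposition.

*The case $l=0$.* We have $H(1)\le e^{CR}\|T\|_1\le k\|T\|_1$ and $H(e^{-\tau})\ge k^{-3}\|T\|_1$. By (12), $\iota(e^{-\tau})\le4L/\tau$. Also $\mu_0\tau\ge KR\log L\ge2KL$. So (13) holds for $l=0$ when $K\ge2$.

*The inductive step.* Assume (13) for $l-1$. Write

$$\alpha=\alpha_l,\quad \mu=\mu_l,\quad \Omega=2\omega\mu,\quad J=\mu\Omega=2\mu_{l-1}\le C\log L,$$

$$H=H(\alpha),\qquad \Lambda=\max_{j<\mu}A_j\alpha^j.$$

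The hypothesis says that $\iota(\alpha e^\tau)\le J-2$. No constant below depends on $K$.

Fix the coordinates of $x\in\mathcal Q$ other than $z=x_l$, and let $I$ be the side of $\mathcal Q$ in which $z$ varies. Define

$$g(z,u)=f(x,\alpha u)=\sum_jg_j(z)u^j.$$

By (12) and the hypothesis,

$$|g(z,u)|\le2H(1+2|u|)^{J-2}\qquad(z\in I,\ |u|\le e^\tau/2).\tag{14}$$

Changing $z$ while holding $z+u$ fixed leaves the coefficient of $v_0$ in $\eta$ unchanged. Since $v_l$ is an integer vector, $z\mapsto g(z,s-z)$ is, for each $s$, a Laurent polynomial in $e^z$ of degree at most $R$. This has two consequences. First,

$$g(z+2\pi\mathrm i\xi,u)=g(z,u+2\pi\mathrm i\xi)\qquad(\xi\in\mathbb Z).\tag{15}$$

Second, (F1) gives

$$|g(z,u)|\le e^{CR(1+|z|)}\max_{z'\in I}|g(z',u+z-z')|.$$

Combine this with (14) and Cauchy's estimate on $|u|=1$. For complex $|z|\le e^\tau/4$ and every $j$,

$$|g_j(z)|\le He^{C_1R(1+|z|)},\qquad C_1\ge1.\tag{16}$$

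*Extending $g_j$ from $I$ to a disc.* Let $\lambda$ be a large constant and $m=\lceil C_1R(1+\lambda\Omega)\rceil$. Let $\tilde g_j$ be the Taylor polynomial of $g_j$ of degree $m$. By (16) on the circle $|z|=\lambda\Omega$,

$$|g_j(z)-\tilde g_j(z)|\le He^m\{|z|/(\lambda\Omega)\}^m\qquad(|z|\le\lambda\Omega/2).$$

Use this on $I$, apply (F1) to $\tilde g_j$, and use it again on $|z|\le8\Omega$. The two remainder terms total at most $He^m(C/\lambda)^m$, which is at most $He^{-m}$ for large $\lambda$. Thus, for $j<\mu$ and $|z|\le8\Omega$,

$$|g_j(z)|\le E:=(C\Omega)^m\Lambda+He^{-m}.\tag{17}$$

*Interpolating across the sheets.* Fix $z\in I$. By (15), the first $\mu$ Taylor coefficients of $g(z,\cdot)$ at the node $2\pi\mathrm i\xi$ are $g_j(z+2\pi\mathrm i\xi)$, $j<\mu$. For $0\le\xi<\Omega$ they are bounded by $E$.

Interpolate $g(z,\cdot)$ at these $\Omega$ nodes, each with multiplicity $\mu$. Distinct nodes are more than $2$ apart, so the usual recursion bounds every divided difference in Newton's form by $E$. On $|u|\le1$ the interpolant is therefore at most $J(8\Omega)^JE\le e^{m/2}E$.

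Hermite's remainder formula on the circle of radius $\rho=e^\tau/2$, together with (14), bounds the interpolation error by

$$4H(8\Omega)^J(\rho/2)^{-J}(3\rho)^{J-2}=o(H).$$

Here we used $J\log\Omega=o(\tau)$. Cauchy's estimate now gives $|g_j(z)|\le e^{m/2}E+o(H)$ for every $j$, uniformly over $x\in\mathcal Q$. Since also $A_0\le\Lambda$, we obtain

$$H\le e^{m/2}(C\Omega)^m\Lambda+o(H).$$

Because $m\le CR\Omega$ and $\Omega\log\Omega\le C\mu\,\omega\log\omega$, a large enough $K$ gives $H<e^{\mu\tau}\Lambda$. For $j\ge2\mu-1$ it follows that

$$A_j(\alpha e^{-\tau})^j\le He^{-(2\mu-1)\tau}<\Lambda e^{-(\mu-1)\tau}\le H(\alpha e^{-\tau}).$$

So $\iota(\alpha e^{-\tau})\le2\mu-2$, which is (13) for $l$. ∎

### B.4 Proof of Theorem 4

Let $x$ be uniform on $\mathcal Q$. Let $G$ and $G'$ be the laws of $\eta(x,0)$ and $\eta(x,\delta x_1)$. For large $k$, both are supported in $\{\|\eta\|\le B\}$. Their second moment matrices tend to $(\beta^2/3)\mathbf P_{V_0}$, and $\beta^2/3>\kappa$.

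Let $T$ be a real polynomial in $\theta$ of degree at most $N'$. The function $f(x,0)$ is a combination of exponentials whose exponents are at most $CR$ in absolute value on $\mathcal Q$. Its Taylor polynomial of degree $\lceil L\rceil$ has error at most

$$e^{CR}(CR/L)^L\|T\|_1\le k^{-3}\|T\|_1.$$

By (F2), it follows that $\sup_{\mathcal Q}|f(\cdot,0)|\le CL^{2r}\big(\int|T|\,dG+k^{-3}\|T\|_1\big)$. Proposition 5 then gives

$$\Big|\int T\,dG'-\int T\,dG\Big|\le\epsilon_k\Big(\int|T|\,dG+k^{-3}\|T\|_1\Big),\qquad \epsilon_k=CL^{2r}e^{-\tau}\to0.$$

Embed these polynomials in $L^1(G)\oplus\ell^1$, sending $T$ to itself and to $k^{-3}$ times its coefficient vector. By the Hahn–Banach theorem, there is a function $h$ with $|h|\le\epsilon_k$ such that

$$\Big|m_\nu(G')-\int e^{\langle\nu,\eta\rangle}(1+h)\,dG\Big|\le k^{-3}\qquad(|\nu|\le N').$$

The case $\nu=0$ shows that $|\int h\,dG|\le k^{-3}$. Hence $G''=(1+h-\int h\,dG)\,G$ is a probability measure on $V$, and its moments up to order $N'$ are within $k^{-2}$ of those of $G'$.

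The Poisson mixture with mixing law $G'$ has probabilities

$$p_{G'}(y)=\sum_{\nu\in\mathbb N^n}\frac{(-1)^{|\nu|}m_{y+\nu}(G')}{y!\,\nu!},$$

and likewise for $G''$. Therefore

$$\sum_y|p_{G'}(y)-p_{G''}(y)|\le\sum_\nu\frac{2^{|\nu|}|m_\nu(G')-m_\nu(G'')|}{\nu!}\le e^{2n}k^{-2}+2\sum_{s>N'}\frac{(2ne^B)^s}{s!}=k^{-2+o(1)}.$$

Draw $\eta_1,\dots,\eta_k$ independently from $G'$, or independently from $G''$. The two resulting laws of $\mathbf Y$ are within $k^{-1+o(1)}$ in total variation. Under one of them, any estimator errs by at least $d(V,V')/2$ with probability at least $1/2-o(1)$.

Under both laws, A2) holds with probability tending to one, by Chebyshev's inequality. Some realization of the rows that satisfies A2) therefore has the asserted error probability. ∎

### B.5 Proofs of Theorem 1, Corollary 6 and Proposition 7

For Theorem 1, the upper bound follows from Theorem 2 and $d\le1$. For the lower bound, choose a rational $V_0\in\mathcal U$. Then $V,V'\in\mathcal U$ for large $k$, and Theorem 4 applies.

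For Corollary 6, suppose $W_s\to W$, and choose rotations tending to the identity that carry $W$ to $W_s$. These rotations preserve A2). For fixed $k$ and fixed rows, the corresponding laws of $\mathbf Y$ converge in total variation. So $\mathcal R_k^*$ is lower semicontinuous. For each integer $j$, the set

$$\big\{W:\ \mathcal R_k^*(W)\le j\exp\{-L/(\log L)^\gamma\}\ \text{for all }k\ge j\big\}$$

is therefore closed. By Theorem 1 it has empty interior. The union over $j$ is meagre.

For the lower bound in Proposition 7, choose a rational $V_0\in\mathcal U$, and take $v_r=\mathbf 1$ and $\alpha_r=0$. Then $V$ and $V'$ contain $\mathbf 1$. Replace $r$ by $r-1$ in the definitions of $\omega$, $\delta$ and $\mu_l$, and run the induction (13) for $r-1$ steps. The rest of B.3 and B.4 is unchanged.

For the upper bound, the vector $a$ in Step 2 of B.2 is orthogonal to $\mathbf 1$. After relabeling coordinates,

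$$\langle a,\eta\rangle=\sum_{l\le r}a_l(\eta_l-\eta_{r+1}).$$

Use the $p=r$ differences $x_l=\eta_l-\eta_{r+1}$, which are bounded by $2B$. Normalize $(a_1,\dots,a_r)$, whose norm is bounded below, and take $\omega=(\log L)^{2^{-(r-1)}}$. In Step 5, clear denominators with $\prod_{l\le r+1}\theta_l^{pW}$ in place of $e^{W\sum_lx_l}$, and change $\varphi$ accordingly. The remaining steps are unchanged. ∎
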